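# Does more text reveal who quotes whom? A Zipf threshold for the cross-entropy on acyclic quoter networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quoter model, members of a social network write random words and copy short passages from one another. Information flow is measured by a match-length estimator of the cross-entropy. We ask whether this estimator learns who quotes whom as the texts grow. We treat every fixed acyclic network in which all nodes share one vocabulary and one distribution of quote lengths, each node sometimes writes new text, and time is counted in words. For constant or Poisson quote lengths, and either a finite vocabulary or an infinite Zipf vocabulary with exponent $\alpha>2$, the probability that a true source is ranked ahead of any other given candidate tends to $1/2$. For Poisson lengths and $1<\alpha\le2$, every source is ranked ahead of every non-source with probability tending to one. For constant lengths and $1<\alpha<2$, there is a four-node network on which the ranking is wrong with probability tending to one.

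> **A common way to infer influence from social media is to ask whose past writing best predicts a user's future writing. One expects the answer to become more reliable as text accumulates. We show that in a standard model of quoting this depends on the rare words of the language. Copying affects the prediction mainly when the copied passage is too unusual to have appeared by chance. If such passages run out too quickly, the comparison between a real influence and a complete stranger degrades to a coin toss.**

Match-length estimators have been used to measure information flow between Twitter users [1] and between news outlets [2]. Bagrow and Mitchell introduced the quoter model as a benchmark for such measurements [3]. Their simulations suggest that the cross-entropy separates true from spurious links. Yet their approximate calculation for two individuals predicts that the quote probability drops out of the cross-entropy for infinitely long texts. The evidence for a link must then lie in a vanishing correction. Is that correction larger than the fluctuations of the estimator?

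Here we determine both quantities on acyclic networks, up to powers of $\log T$, where $T$ is the text length. The difference between the total match lengths of two candidates fluctuates on the scale $\sqrt T$. The signal is governed by the number of distinct passages among $T$ random quotes. For a Zipf vocabulary with constant or Poisson lengths this number is $T^{1/\alpha+o(1)}$, which places the threshold at $\alpha=2$. With Poisson lengths, a further factor $\exp(\Theta(\sqrt{\log T}))$ separates direct from indirect influence and also decides the critical case.

Section I reviews earlier work, and Sec. II specifies the model. In Sec. III we prove a general criterion (Theorem 1). In Sec. IV we apply it to the distributions proposed in Ref. [3] (Theorem 2). Section V discusses limitations.

## I. Background

### A. Match lengths and cross-entropy

Let $\Lambda_t(i\mid j)$ be the length of the shortest string starting at position $t$ of text $i$ that does not occur within the first $t-1$ words of text $j$. The estimator is

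$$h_\times(i\mid j)=\frac{T\log_2T}{S_{ij}},\qquad S_{ij}=\sum_{t=1}^T\Lambda_t(i\mid j).\tag{1}$$

A smaller value is read as greater flow from $j$ to $i$.

Equation (1) descends from the estimators of Kontoyiannis *et al.* [4] and of Ziv and Merhav [5]. The theory of those estimators concerns a single stationary text or two independent texts. It includes consistency for hidden-Markov sources [6] and a central limit theorem for non-overlapping return times [7]. Later studies of the quoter model treat network structure [8], normalized flow measures [2], and rewiring [9] by simulation; see Ref. [10] for a survey. To our knowledge, the consistency of the ranking given by Eq. (1) has not been settled even for three nodes.

### B. Detecting copied text

The closest earlier phenomenon comes from genomics. Reinert *et al.* [11] and Wan *et al.* [12] found that statistics based on counts of fixed-length words stop gaining power with sequence length under a "pattern transfer" model. That work concerns two sequences over a finite alphabet. Here the matches have unbounded length, the vocabulary may be infinite, and the candidates may themselves be copies of other texts.

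We use several established tools. Counts of distinct and unseen passages are classical occupancy quantities [13]. Our normal approximation uses a theorem of Chatterjee [14], which Houdré and Işlak applied to longest common subsequences [15]. Bounding a variance from below by randomly modifying a string is also a known idea in sequence comparison [16].

## II. The quoter model

Fix a directed acyclic graph on $N$ nodes, with quote probabilities $q_{ij}$ satisfying $\sum_jq_{ij}<1$ for every $i$. We call $j$ a *source* of $i$ if $q_{ij}>0$. A *root* is a node with no sources.

Each node writes an infinite stream of words, divided into posts with independent lengths distributed as $L\ge1$. Consider a post of $i$ with starting position $s$ and length $\ell$.

1. With probability $q_{ij}$ it is a *quote* of $j$. It copies $\ell$ consecutive words of $j$, starting at a uniform position in $\{1,\dots,s-\ell\}$.
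2. Otherwise, and whenever $s\le\ell$, it is *fresh*. Its words are independent draws from the vocabulary distribution $W$.

All choices are independent. Time is counted in words, as in the two-person analysis of Ref. [3]. Empty posts then play no role, so "Poisson" will mean Poisson conditioned to be positive.

### A. Model components

Put $Z(\gamma)=\sum_wW(w)^\gamma$. Throughout, we assume that $W$ is supported on at least two words, that $Z(\beta)<\infty$ for some $\beta<1$, and that $P(L\ge m)\le Ce^{-cm}$. Since $Z(\beta)\to1$ as $\beta\to1$, we can fix $\beta<1$ with $\sum_mP(L\ge m)Z(\beta)^m<\infty$.

Positive constants $c,C$ depend only on the model and may change between occurrences. We write $a\lesssim b$ if $a\le(\log T)^Cb$ for some $C$ and all large $T$. We write $a\ll b$ if, for every $C$, $a\le(\log T)^{-C}b$ for all large $T$. "With high probability" (whp) means with probability tending to one.

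### B. Counting passages

For a string $x$, let $p(x)=\prod_aW(x_a)$. Define

$$H_m(s)=\sum_{|y|=m}\min\{1,sp(y)\},\qquad K_d=\sum_{m\ge1}P(L\ge m)^dH_m(T),\tag{2}$$

with $K_\infty=0$. We abbreviate $H_m=H_m(T)$, so that $1\le H_m\le T$.

Up to a constant, $H_m$ is the expected number of distinct strings among $T$ random strings of length $m$. The factor $P(L\ge m)^d$ is the cost of carrying such a string intact through $d$ quotes. For $0<\gamma\le1$,

$$H_m\le T^\gamma Z(\gamma)^m,\qquad\text{and hence}\qquad K_1=O(T^\beta).\tag{3}$$

Fix an *ego* $i$, and call every other node a *candidate*. Set $d_j=1$ if $j$ is a source of $i$. If $j$ is a root, let $d_j$ be the length of the shortest chain of quoting edges from $i$ to $j$, or $\infty$ if there is none. In all other cases set $d_j=2$.

## III. Model analysis

### A. The genealogy of words

A *site* is a position, or *time*, at most $2T$ in one stream. Each quoted site has a parent, from which it was copied. Following parents leads in fewer than $N$ moves to a fresh site, its *origin*. The *genealogy* $G$ consists of all post lengths and quoting choices. Given $G$, the words $\xi_o$ at the origins are independent with law $W$.

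Let $n=\lceil\log^4T\rceil$. A *window* $I$ consists of at most $2n$ consecutive sites of one stream, starting at a time $t_I\le T$. Its content is denoted $\xi_I$.

Form a graph $\Gamma$ on the sites. A *step* joins consecutive sites of a stream. A *link* joins the first site of a quote to the first site of the copied passage.

Consider distinct possible links, the $a$th going from time $s_a$ back to time $u_a$. Reveal the posts in order of starting time and use $1/(s-\ell)\le(\ell+1)/s$. This gives

$$P\big(\text{all are present, with post lengths in }[m,n]\big)\le\prod_a\frac{2n\,P(L\ge m)}{\sqrt{s_au_a}}.\tag{4}$$

Two sites with the same origin are joined by a unique path in the forest of parents. Its sequence of at most $2N$ links is their *route*. A route never uses the same link twice in succession, since that would return it to the same site.

Call a site *tangled* if it lies in a connected subgraph of $\Gamma$ that contains a cycle and has at most $4N$ links and $12Nn$ steps. A window is *clean* if it has no tangled site. Let $m(I,J)$ be the number of origins shared by windows $I$ and $J$.

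**Lemma 1.** *Suppose that all posts starting by time $2T$ have length at most $n$, and let $I,J$ be clean. The sites of $I$ have distinct origins. All pairs in $I\times J$ with a common origin have the same route. Its links are distinct and come from posts of length at least $m(I,J)$.*

*Proof.* A route gives a walk in $\Gamma$ with at most $2n$ steps per link. The union of $I$, $J$, and two such walks is a tree, because $I$ is clean. Contract its steps. The routes become non-backtracking walks with the same endpoints in a tree, so they are the same simple path. Taking $J=I$ gives the first claim. Finally, distinct shared origins pass through distinct sites of each post on the route. ∎

Call two clean windows *related* if they share an origin through a nonempty route. For nodes $v,w$, put

$$\Psi(v,w)=\sum\frac{H_{m(I,J)}}{\max(t_I,t_J)},$$

where the sum runs over related windows $I$ of $v$ and $J$ of $w$. Let $\Psi^<(v,w)$ be the part of the sum in which $J$ ends before $I$ starts. A fresh site is *private* if it has no copy by time $T+2n$.

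**Lemma 2.** *With high probability, the genealogy has the following properties.*

*(a) Posts starting by time $2T$ have length at most $\log^2T$. Any $n$ consecutive sites include at least $c\log^2T$ fresh sites.*

*(b) Each origin has $\lesssim1$ copies, so each window shares origins with $\lesssim1$ windows.*

*(c) There are $\lesssim1$ tangled sites.*

*(d) For all nodes $v,w$ and candidates $j$, we have $\Psi(v,w)\lesssim K_1$, $\Psi^<(i,j)\lesssim K_{d_j}$, and $\Psi(j,j)\lesssim K_2$. If $j$ is a root, then $\Psi(j,j)=0$.*

*(e) The ego has $\gtrsim T$ private sites with times in $[T/2,T-n]$.*

*Proof.* (a) The first claim follows from the exponential tail. Given the lengths, posts are fresh independently, with probabilities bounded below. Chernoff's inequality and a union bound give the second claim. All counts below are restricted to the event (a).

(b) Given the lengths, the number of links landing at a site is a sum of independent indicators with mean at most $N\sum_{s\le2T}2n/s\lesssim1$. By Chernoff's inequality, whp every site meets $\lesssim1$ links. Every site then has $\lesssim1$ children, and the forest has depth less than $N$.

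(c) Consider cycles with $e\le4N$ links and at most $12Nn$ steps. The links are separated by $e$ runs of steps, possibly empty. Given the earliest times $t_1,\dots,t_e$ of these runs, there are $\lesssim1$ possible cycles. By Eq. (4), each is present with probability $\lesssim\prod_at_a^{-1}$. Summing and applying Markov's inequality, whp there are $\lesssim1$ such cycles. By the degree bound in (b), each makes $\lesssim1$ sites tangled.

(d) Consider related windows with overlap $m$ and a route of $e$ links. The walk between their first sites has $e+1$ runs of $O(n)$ steps, with earliest times $t_0,\dots,t_e$. We have $1/\max(t_I,t_J)\le(t_0t_e)^{-1/2}$. By Lemma 1 and Eq. (4), the expected contribution of these pairs is

$$\lesssim P(L\ge m)^eH_m\sum_{t_0,\dots,t_e\le2T}\ \prod_{a=0}^et_a^{-1}\lesssim P(L\ge m)^eH_m.$$

Thus routes with $e$ links contribute $\lesssim K_e$ whp. It remains to see which $e$ can occur. A single link cannot join a stream to itself. A single link from the ego to an earlier site of $j$ requires $q_{ij}>0$. A route ending in a root's stream moves only from copies to parents, so it follows a chain of quoting edges. These observations give (d).

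(e) Put $\epsilon=n^{-4}$. By (a), the ego has at least $\epsilon T/(2n)$ fresh sites in $[(1-\epsilon)T,T-n]$. By Eq. (4), the expected number of links with both ends in $[(1-\epsilon)T-n,T+2n]$ is $O(n\epsilon^2T)$. Only these links can make such sites non-private, and each affects at most $n$ of them. Since $n^2\epsilon^2T=o(\epsilon T/n)$, Markov's inequality finishes the proof. ∎

We now fix a genealogy with these properties, and write $P_G$ and $E_G$ for conditional probability and expectation. All bounds are uniform in $G$.

### B. Rare matches

Let $B$ be a sufficiently large fixed power of $\log T$. A string $x$ is *rare at time $t$* if $tp(x)\le B$.

Let $V_j$ count the clean ego windows $I$ of length at most $n$ such that $\xi_I$ is rare at time $t_I$ and equals the content of a clean window of $j$ ending before $t_I$.

Let $\xi',\xi''$ be independent copies of $\xi$. A *variant* of a clean window is its content when at most two origins take their words from $\xi'$ or $\xi''$.

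**Lemma 3.** *(a) With $P_G$-probability at least $1-T^{-20}$, every string $x$ is a variant of $\lesssim1$ clean windows $I$ with $t_Ip(x)\le B$.*

*(b) With $P_G$-probability $1-o(1)$, all candidates $j,k$ satisfy $T\le S_{ij}\le nT$ and*

$$|(S_{ij}-S_{ik})-(V_j-V_k)|\lesssim1.$$

*Proof.* (a) By Lemma 2(b), the pairs consisting of a clean window and a choice of variant split into $\lesssim1$ classes, with disjoint origins within each class. In one class, the count for $x$ is a sum of independent indicators with mean $\mu\le N\min\{B,Tp(x)\}$. It reaches $h=\lceil e^2NB\rceil$ with probability at most

$$\mu^h/h!\le Tp(x)(eNB/h)^h\le Tp(x)e^{-h}.$$

Now sum over the classes and over strings of length at most $2n$.

(b) The quantity $\Lambda_t(i\mid j)-1$ counts the ego strings starting at $t$ that occur in the past of $j$. The string of length $n$ contains at least $c\log^2T$ fresh words, which are independent of that past. It therefore occurs with probability at most $T(\max W)^{c\log^2T}$. So whp all $\Lambda_t\le n$.

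Suppose that $|x|\le n$ and $tp(x)>B$. Then $t>B$. By Lemma 2(b,c), $j$ has $\gtrsim t$ clean windows of length $|x|$ that end before $t$ and have disjoint origins. The implied power of $\log T$ does not depend on $B$. For $B$ large, all of them miss $x$ with probability at most $T^{-10}$. There are at most $nT^2$ such pairs $(x,t)$. Hence whp non-rare windows contribute equally to $S_{ij}$ and $S_{ik}$.

A rare match omitted from $V_j$ involves an unclean window of the ego or of $j$. There are $\lesssim1$ unclean windows, and by (a) each accounts for $\lesssim1$ omitted ego windows. ∎

### C. Mean number of matches

In the *null model*, all sites carry independent words and all windows are regarded as clean. Let $b$ be the null expectation of $V_j$, which does not depend on $j$.

**Lemma 4.** *Let $\Sigma$ be a clean ego window, let $t\le T$, and let $\delta\ge1/T$. Let $\mathcal J$ be the set of windows of one or two given candidates that end before $t$. Let $\eta$ consist of $\xi_\Sigma$ and any extra randomness independent of the texts. Suppose that $\eta$ determines $\lesssim1$ strings $x_a$, each distributed as a fixed number of independent draws from $W$. Put*

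$$\mathcal M=\{(a,J):J\in\mathcal J\text{ clean},\ \xi_J=x_a,\ p(x_a)\le\delta\}.$$

*The total variation distance between the laws of $(\eta,\mathcal M)$ under $P_G$ and in the null model is*

$$\lesssim\ \delta\sum_JH_{m(\Sigma,J)}+\delta^2\sum_{J,J'}H_{m(J,J')}+\delta.\tag{5}$$

*The first sum is over windows in $\mathcal J$ related to $\Sigma$. The second is over related pairs in $\mathcal J$.*

*Proof.* Let $x$ consist of independent words. Split it into its restriction $y$ to a set $F$ of $m$ positions and the remainder $r$. Then

$$E\left[\frac{p(x)}{p(x_F)}\mathbf 1_{p(x)\le\delta}\right]=\sum_{y,r}p(y)p(r)^2\,\mathbf 1_{p(y)p(r)\le\delta}\le\sum_y\min\{p(y),\delta\}\le\delta H_m.\tag{6}$$

We pass to the null model in three stages, which give the three terms of Eq. (5).

*Stage 1: detach the ego.* Obtain $\xi^\circ$ from $\xi$ by resampling the origins of $\Sigma$. Keep $\eta$, but read the candidates from $\xi^\circ$. This makes them independent of $\eta$.

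A clean $J$ can change only if it is related to $\Sigma$. Let $F$ be the positions in $J$ whose origins occur in $\Sigma$. Given $\eta$, the window matches $x_a$ with probability at most $p(x_a)/p((x_a)_F)$, under either $\xi$ or $\xi^\circ$. Equation (6) gives the first term.

*Stage 2: detach the candidate sites from one another.* Condition on $\eta$, and group the candidate sites into classes by origin. As in Lindeberg's method, split off one site at a time and give it an independent word.

Suppose that the site $\rho$ is being split off, and consider any $[0,1]$-valued function of $(\eta,\mathcal M)$. Write its value as $f(w,w')$ when $\rho$ carries $w$ and the rest of its class carries $w'$. For independent $w,w'$ with law $W$, the change in its mean is

$$\tfrac12E\big[f(w,w)-f(w,w')-f(w',w)+f(w',w')\big].$$

No clean window contains two sites of the class. The bracket therefore vanishes unless two clean windows each match some $x_a$ with $p(x_a)\le\delta$, for one of the words $w,w'$. One window $J$ must contain $\rho$, and the other window $J'$ must contain another site of the class. These windows are related.

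For each choice of strings and words, $J'$ matches with probability at most $\delta$. The words of $J$ whose origins do not occur in $J'$ are independent of that event. After averaging over $\eta$, Eq. (6) bounds the joint probability by $\delta^2H_{m(J,J')}$. Each ordered pair $(J,J')$ arises for at most $2n$ sites $\rho$. This gives the second term.

*Stage 3: admit the unclean windows.* There are $\lesssim1$ of them, and each now enters $\mathcal M$ with probability $\lesssim\delta$. ∎

Apply Lemma 4 to each clean ego window $I$ of length at most $n$, taking $\Sigma=I$, $x_1=\xi_I$, $t=t_I$, and $\delta=B/t_I$. Sum over $I$, using $\sum_{t>s}t^{-2}\le1/s$. The unclean ego windows contribute $\lesssim1$ to $b$, so

$$|E_GV_j-b|\lesssim1+\Psi^<(i,j)+\Psi(j,j)\lesssim1+K_{d_j}.\tag{7}$$

For a lower bound we keep track of the sign in Stage 1. Let $a_I^+$ be the probability that $I$ is counted when $j$ is read from $\xi$ but not when $j$ is read from $\xi^\circ$. Let $a_I^-$ be the probability of the reverse. The latter requires one of $\lesssim1$ windows to match an independent rare string, so $a_I^-\lesssim1/t_I$. Stages 2 and 3 then give

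$$\Big|E_GV_j-b-\sum_Ia_I^+\Big|\lesssim1+\Psi(j,j).\tag{8}$$

Call a clean ego window $I$ an *exact copy* if it has the same origins, in order, as a clean window of $j$ ending before $t_I$. Such a window is counted under $\xi$ whenever its content is rare. If $p(\xi_I)\le1/(2t_I)$, a union bound shows that it is counted under $\xi^\circ$ with conditional probability at most $1/2$. Thus exact copies satisfy

$$a_I^+\ge\tfrac12g_{|I|}(t_I),\qquad g_m(t)=\sum_{|y|=m}p(y)\,\mathbf 1_{p(y)\le1/(2t)}.\tag{9}$$

The next lemma again refers to the randomness of $G$.

**Lemma 5.** *Suppose that a chain of $d$ quoting edges leads from $i$ to $j$.*

*(a) Let $m\le n$ and $\tau\le T$ be deterministic, with $\tau P(L\ge m)^d\gtrsim\sqrt T$. Then whp*

$$\sum_Ia_I^+\ge c\,\tau P(L\ge m)^dg_m(\tau),$$

*where $c$ depends only on $d$, $L$, and the quote probabilities along the chain.*

*(b) If $K_d\ge\sqrt T$ for large $T$, then whp $\sum_Ia_I^+\gtrsim K_d$.*

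*Proof.* (a) Write the chain as $j=v_0,\dots,v_d=i$, where $v_a$ quotes $v_{a-1}$. Put $\pi=P(L\ge m)$ and $A_a=[4^{a-d}\tau/2,\,4^{a-d}\tau]$. Let $R_a$ count the length-$m$ windows of $v_a$ that start in $A_a$ and were copied intact, along the chain, from a window of $j$ starting in $A_0$. Then $R_0\ge c\tau$.

By the law of large numbers, a deterministic range of at least $c\tau$ post indices of $v_a$ whp gives posts starting in $A_a$. By binomial concentration, at least $c\tau\pi$ of them have length in $[m,n]$. Condition on these lengths and on the genealogy of the preceding nodes. Each of these posts independently begins by copying one of the $R_{a-1}$ windows with probability at least $cR_{a-1}/\tau$.

Hence $R_a\ge c\pi R_{a-1}$ whp, since all the means involved are $\gtrsim\sqrt T$. By Lemma 2(b,c), all but $\lesssim1$ of the final $R_d$ windows are exact copies. Now use Eq. (9) and the fact that $g_m$ is nonincreasing.

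(b) Terms with $m>n$ contribute $o(1)$ to $K_d$. So some $m\le n$ has $P(L\ge m)^dH_m\gtrsim K_d$. At most one string of length $m$ has $p(y)>1/2$, and therefore

$$\sum_{t\le T}g_m(t)=\sum_{|y|=m}p(y)\min\Big\{T,\Big\lfloor\frac1{2p(y)}\Big\rfloor\Big\}\ge\frac{H_m-1}4.$$

Some $\tau\le T$ thus has $\tau g_m(\tau)\gtrsim H_m$. Since $g_m\le1$, part (a) applies to this pair $(m,\tau)$. ∎

### D. Fluctuations

We use the following consequence of Theorem 2.2 of Ref. [14]. Let $f$ be a function of $\nu$ independent variables $\xi$, with variance $0<\sigma^2<\infty$. Let $\xi^A$ take the coordinates in $A$ from an independent copy $\xi'$. Define

$$\Delta_of(\xi^A)=f(\xi^A)-f(\xi^{A\cup\{o\}}),\qquad U_A=\sum_{o\notin A}\Delta_of(\xi)\,\Delta_of(\xi^A),$$

$$U=\frac12\sum_{|A|<\nu}\frac{U_A}{\binom\nu{|A|}(\nu-|A|)}.$$

Then the Wasserstein distance from $(f-Ef)/\sigma$ to a standard normal variable is at most

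$$\frac{\sqrt{\operatorname{Var}U}}{\sigma^2}+\frac1{2\sigma^3}\sum_oE|\Delta_of(\xi)|^3.\tag{10}$$

**Lemma 6.** *For distinct candidates $j,k$, let $D=V_j-V_k$ and $\sigma^2=\operatorname{Var}_GD$. Then $T\lesssim\sigma^2\lesssim T$. Under $P_G$, the Wasserstein distance from $(D-E_GD)/\sigma$ to a standard normal variable is $\lesssim T^{-1/2}$.*

*Proof. Upper bounds.* Write $D=\sum_xD_x$, where $D_x$ comes from ego windows with content $x$. This term depends only on the set of clean windows $I$ with content $x$ and $t_Ip(x)\le B$. Its absolute value is at most the size of that set.

Work on the event of Lemma 3(a), and consider replacing the words at origins $o,o'$ from $\xi'$ or $\xi''$. Only $\lesssim1$ strings are variants of windows using $o$. So each first difference at $o$ is $\lesssim1$. The second difference of $D_x$ vanishes unless $x$ is one of these strings and $o'$ occurs in a window $I$ with variant $x$ and $t_Ip(x)\le B$. For each $o$, therefore, only $\lesssim1$ origins $o'$ give a nonzero second difference.

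There are $\nu\le2NT$ origins and $|D|\le nT$. The exceptional event is thus negligible in all the moments below. We obtain $\sum_oE_G|\Delta_oD|^3\lesssim T$, and the Efron–Stein inequality gives $\sigma^2\lesssim T$.

Next fix $A$. Lemma 3(a) also applies after exchanging $\xi$ and $\xi'$ on $A$. Suppose that both versions of its event hold, and replace $\xi_u$ or $\xi'_u$ by $\xi''_u$. The term $o=u$ of $U_A$ changes by $\lesssim1$. In every other term, each factor is unchanged or changes by a second difference at $o,u$. So $U_A$ changes by $\lesssim1$, and Efron–Stein gives $\operatorname{Var}_GU_A\lesssim T$.

The coefficients in $U$ sum to at most $1+\log\nu$. Minkowski's inequality gives $\operatorname{Var}_GU\lesssim T$. By Eq. (10), it remains to prove $\sigma^2\gtrsim T$.

*Reduction to the null model.* By Lemma 2(c,e), we can choose $\gtrsim T$ private ego sites $t\in[T/2,T-n]$, at least $n$ apart, such that the windows $\Sigma_t=[t-n+1,t+n-1]$ are clean. Given the words at all other origins, $D$ is a sum of functions of these individual words. Hence

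$$\sigma^2\ge\frac12\sum_tE_G(\Delta_tD)^2.\tag{11}$$

Apply Lemma 4 with $\Sigma=\Sigma_t$ and $\delta=3B/T$. For the strings $x_a$, take the contents, before and after resampling site $t$, of the ego windows of length at most $n$ through $t$. Then $\Delta_tD$ is a function of $(\eta,\mathcal M)$, bounded by $2n^2$ in absolute value.

Summed over $t$, the errors in Eq. (5) are $\lesssim1+\sum_{v,w}\Psi(v,w)\lesssim T^\beta$. So it suffices to show that $E(\Delta_tD)^2\gtrsim1$ in the null model.

*The null model.* Let $X,X'$ be the ego's text before and after resampling site $t$. For a candidate text $Y$, let $u(Y)$ be its count $V$ with ego $X$ minus its count with ego $X'$. The two candidates are independent and identically distributed, so

$$E(\Delta_tD)^2=2E\operatorname{Var}(u(Y)\mid X,X').$$

Let $x$ be the shortest string $X_tX_{t+1}\cdots$ with $p(x)\le1/(2t)$. Its length is $O(\log T)$. A random word has probability below $\kappa=n^{-2/(1-\beta)}$ with chance at most $\kappa^{1-\beta}Z(\beta)=Z(\beta)/n^2$. Hence $p(x)\ge\kappa/(2t)$ whp.

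Obtain $Y^+$ by writing $x$ over $Y$, starting at a uniform position among the first $M=t-2n$. Given $X$, the string $x$ is absent from the past of $Y$ with probability at least $1/2$. In that case the insertion creates a new counted match for $X$. This gain can be offset in only two ways, each involving one of the at most $n^2$ ego windows $I$ through $t$.

First, the insertion may destroy a match of $X_I$. Fixing one occurrence of each matched string shows that this has probability $\lesssim1/T$, given $X,X'$.

Second, it may create a match of a rare $X'_I$. We bound this on the event $X_t\ne X'_t$, by a union bound over $|x|$, $I$, and the offset $r$ of the match. Index $Y^+$ so that the insertion begins at $t$. A match means that $Y^+_{a+r}=X'_a$ for all $a\in I$, where $|r|\le2n$. The offset $r=0$ is impossible.

For a fixed insertion length, the pairs $(Y_a^+,X'_a)$ are independent over $a$, with both marginals $W$. Revealing them from left to right bounds the match probability by $(\max W)^{|I|}$ when $r\ne0$. Also, $X'_I$ is rare with probability at most $\delta^{1-\beta}Z(\beta)^{|I|}$. Use the second bound when $|I|$ is below a small multiple of $\log T$, and the first otherwise. The total probability is $\lesssim T^{-c}$.

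By Markov's inequality, there is an event for $(X,X')$, with probability bounded away from zero, on which $p(x)\ge\kappa/(2t)$ and

$$E[u(Y^+)-u(Y)\mid X,X']\ge1/4.$$

Condition on such a pair. Let $N_x$ count the occurrences of $x$ starting among the first $M$ positions of $Y$. Then

$$\operatorname{Cov}(u(Y),N_x)=Mp(x)\,E[u(Y^+)-u(Y)],\qquad\operatorname{Var}N_x\le2nMp(x).$$

The Cauchy–Schwarz inequality gives $\operatorname{Var}u(Y)\ge Mp(x)/(32n)\gtrsim1$, as required. ∎

### E. Cross-entropy

We can now compare signal and noise.

**Theorem 1.** *Under the assumptions of Sec. II, let $i,j,k$ be distinct nodes.*

*(a) If $K_{\min(d_j,d_k)}\ll\sqrt T$, then*

$$P\big(h_\times(i\mid j)<h_\times(i\mid k)\big)\to\tfrac12.$$

*(b) Suppose that one of the following holds:*

- *$j$ is a source of $i$, $k$ is not, and $K_1\gg\sqrt T+K_2$;*
- *$j$ and $k$ are roots, and $K_{d_j}\gg\sqrt T+K_{d_k}$.*

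*Then whp*

$$\frac{K_{d_j}}T\lesssim h_\times(i\mid k)-h_\times(i\mid j)\lesssim\frac{K_{d_j}}T.$$

*Proof.* (a) Equation (7) and Lemma 6 give $E_GD=o(\sigma)$. By Lemmas 3(b) and 6, the conditional law of $(S_{ij}-S_{ik})/\sigma$ tends to the standard normal law, uniformly over the genealogies of Lemma 2.

(b) Equations (7) and (8), Lemma 2(d), and Lemma 5(b) give $K_{d_j}\lesssim E_GD\lesssim K_{d_j}$ whp. Since $\sigma\ll K_{d_j}$, Chebyshev's inequality and Lemma 3(b) give the same bounds for $S_{ij}-S_{ik}$. Substitute into Eq. (1), using $T\le S_{ij},S_{ik}\le nT$. ∎

## IV. Ranking sources on networks

We now turn to the distributions proposed in Ref. [3]. Below, "Zipf" means the infinite vocabulary $W(r)=r^{-\alpha}/\zeta(\alpha)$, $r\ge1$. A truncated Zipf law is a finite vocabulary.

**Theorem 2.** *Consider the acyclic quoter model of Sec. II.*

*(i) Let $L$ be constant or Poisson. Let $W$ be finite, or Zipf with $\alpha>2$. Then for every network and all distinct $i,j,k$,*

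$$P\big(h_\times(i\mid j)<h_\times(i\mid k)\big)\to\tfrac12.$$

*(ii) Let $L$ be Poisson and $W$ be Zipf with $1<\alpha\le2$. Then for every network, whp $h_\times(i\mid j)<h_\times(i\mid k)$ for every ego $i$, every source $j$ of $i$, and every non-source $k\ne i$. Moreover, if $j,k$ are roots with $d=d_j<d_k\le\infty$, then whp*

$$h_\times(i\mid k)-h_\times(i\mid j)=T^{1/\alpha-1}\exp\Big(\Theta\big((\log T)^{1/(d+1)}\big)\Big).$$

*(iii) Let $L$ be constant and $W$ be Zipf with $1<\alpha<2$. Then there is a four-node network, with an ego $i$, a source $j$, and a non-source $k\ne i$, such that whp $h_\times(i\mid k)<h_\times(i\mid j)$.*

The following subsections prove the three parts.

### (i) Light-tailed vocabularies

Choose $0<\gamma<1/2$ with $Z(\gamma)<\infty$. For constant or Poisson lengths, the series $\sum_mP(L\ge m)Z(\gamma)^m$ converges. Equation (3) gives $K_1=O(T^\gamma)$, so Theorem 1(a) applies. ∎

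This failure can occur even when the texts identify the source, as the frequency of a single word shows.

**Proposition 1.** *Let $j,k$ be distinct roots, and let $i$ quote only $j$, with probability $q\in(0,1)$. Fix a word $w$ with $W(w)>0$. Let $\chi^v_t$ be the indicator that word $t$ of node $v$ is $w$, minus $W(w)$. Then, in probability,*

$$\frac1{\log T}\sum_{t=2}^T\frac{\chi^i_t}{t-1}\sum_{s<t}(\chi^j_s-\chi^k_s)\longrightarrow qW(w)(1-W(w))>0.$$

*Proof.* Given $G$, the sum is a quadratic form in bounded, centered, independent variables indexed by the origins. Its mean is $W(w)(1-W(w))$ times the sum of $1/(t-1)$ over the quoted ego sites. These sites almost surely have density $q$, so the last sum is $(q+o(1))\log T$.

The conditional variance is at most twice the sum of the squared coefficients. This is at most $C\sum1/\max(t,t')$, summed over pairs of ego sites $t,t'\le T$ with the same origin.

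For $t<t'$, a common origin has probability $O(1/t')$. Indeed, the two sites must lie in different posts. If the later post has length at most $t'/4$, it has at least $t'/2$ possible starting positions in $j$, of which at most one works. A longer post has probability at most $t'P(L>t'/4)$. The expected conditional variance is therefore $O(\log T)$, and Chebyshev's inequality finishes the proof. ∎

### (ii) Zipf vocabulary with Poisson lengths

We show that for each fixed $d\ge1$,

$$K_d=T^{1/\alpha}\exp\Big(\Theta\big((\log T)^{1/(d+1)}\big)\Big).\tag{12}$$

If the Poisson parameter is $\lambda$, then $P(L\ge m)=\Theta(\lambda^m/m!)$.

For the upper bound, use $Z(1/\alpha+\epsilon)\le C/\epsilon$ for small $\epsilon$ in Eq. (3):

$$K_d\le CT^{1/\alpha+\epsilon}\sum_m\frac{(C/\epsilon)^m}{(m!)^d}\le CT^{1/\alpha+\epsilon}\exp\big(d(C/\epsilon)^{1/d}\big).$$

Now take $\epsilon=(\log T)^{-d/(d+1)}$.

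For the lower bound, let $m=o(\log T)$ and $R=\lfloor\alpha^{-1}\log_2T-Cm\rfloor$. Consider strings whose $a$th word has rank in $[2^{e_a},2^{e_a+1})$, where the nonnegative integers $e_a$ sum to $R$. For $C$ large, each such string has probability at least $1/T$. There are

$$\binom{R+m-1}{m-1}2^R\ge(R/m)^{m-1}2^R$$

of them. Consequently

$$K_d\ge\frac{T^{1/\alpha}}{\log T}\left(\frac{c\log T}{m^{d+1}}\right)^m.$$

Taking $m=\lfloor(c\log T/e)^{1/(d+1)}\rfloor$ proves Eq. (12).

For $\alpha\le2$ it follows that $K_d\gg\sqrt T+K_{d+1}$. Theorem 1(b) and a union bound over the finitely many triples complete the proof. ∎

Thus an arbitrarily weak direct link eventually outranks every indirect one. In a chain of quoters, the first node also remains distinguishable from an unconnected root at every fixed distance.

### (iii) Zipf vocabulary with constant lengths

Let $L=\lambda$. Take two roots $j,k$, a relay $v$, and the ego $i$, with $q_{vk}=q_{iv}=1/2$ and $q_{ij}=\epsilon<1/2$. Put $\Phi=T^{1/\alpha}(\log T)^{\lambda-1}$. In this subsection, $c$ and $C$ do not depend on $\epsilon$.

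For fixed $m$, the number of $m$-tuples of positive integers with product at most $y$ is asymptotic to $y(\log y)^{m-1}/(m-1)!$. So the number $\mathcal N_m(s)$ of length-$m$ strings with probability at least $1/s$ is asymptotic to $c_ms^{1/\alpha}(\log s)^{m-1}$. For $m\le\lambda$ and $0<s\le T$, this gives

$$H_m(s)=\int_0^1\mathcal N_m(s/a)\,da\le Cs^{1/\alpha}(\log T)^{\lambda-1}.$$

It also gives

$$g_\lambda(T)\ge\frac{\mathcal N_\lambda(4T)-\mathcal N_\lambda(2T)}{4T}\ge\frac{c\Phi}T.$$

Apply Eq. (8) and Lemma 5(a) to the root $k$, with $m=\lambda$ and $\tau=T$. Whp,

$$E_GV_k-b\ge c\Phi.\tag{13}$$

For the root $j$ we bound $a_I^+$ from above. Put $t=t_I$ and $\ell=|I|$. Windows with $t$ below a fixed power of $\log T$ contribute $\lesssim1$ in total, and we discard them.

The event defining $a_I^+$ requires a related window $J$ of $j$ to match $x=\xi_I$ under $\xi$. It also requires at least $t/(2\ell)$ disjoint clean windows of $j$, disjoint from $J$, to miss $x$ under $\xi^\circ$. Given $x$, these two events are independent. The second has probability at most $\min\{1,2\ell/(tp(x))\}$.

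By Lemma 1, $m=m(I,J)\le\lambda$. Splitting $x$ as in Eq. (6), the contribution of $J$ is at most

$$\frac{2\ell}t\sum_{|r|=\ell-m}p(r)H_m(tp(r))\le C\ell\,Z(1+1/\alpha)^{\ell-\lambda}\,t^{1/\alpha-1}(\log T)^{\lambda-1}.$$

A quote of $j$ starting at time $s$ accounts for at most $(\ell+\lambda)^2$ such pairs $(I,J)$ of length $\ell$, all with $t\ge s/2$. Since $Z(1+1/\alpha)<1$, the sum over $\ell$ converges. Equation (8) gives

$$E_GV_j-b\le o(\Phi)+C(\log T)^{\lambda-1}\sum_ss^{1/\alpha-1},$$

where $s\le2T$ runs over the starting times of the ego's quotes of $j$.

The last sum has independent terms bounded by one and mean $\Theta(\epsilon T^{1/\alpha})$. By Chebyshev's inequality, $E_GV_j-b\le C\epsilon\Phi$ whp. For small fixed $\epsilon$, Eq. (13) now gives $E_G(V_k-V_j)\ge c\Phi/2\gg\sqrt T$. Lemmas 3(b) and 6 imply $S_{ik}>S_{ij}$ whp. ∎

## V. Discussion

Whether the cross-entropy learns who quotes whom depends on two tails. The tail of the vocabulary decides whether quoting rises above the noise. The tail of the quote lengths decides whether direct quoting must eventually outrank indirect quoting. Constant and Poisson lengths, or truncated and infinite Zipf laws, are therefore not interchangeable when the model is used as a benchmark for long texts. South *et al.* report an exponent near $2$ for the uncommon words in their news corpus [2], close to the threshold found here, although real words are not independent.

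Our results are asymptotic, and we have not optimized the logarithmic factors. They do not contradict the successful rankings seen in simulations at moderate $T$. For $z$ equally likely words and constant length $\lambda$, the quantity $K_1$ saturates at order $z^\lambda$. This suggests that performance declines near $T\approx z^{2\lambda}$, up to logarithmic factors, but we have not proved bounds uniform in $z$ and $\lambda$.

Several cases remain open. Our bounds do not decide $\alpha=2$ with constant lengths. We have not treated a clock that counts posts of random length, vocabularies that differ between nodes, or networks that grow with $T$. Finally, acyclicity is what limits each word to polylogarithmically many copies in Lemma 2. With mutual quoting, copies can be copied back without limit, and it would be interesting to know whether this feedback moves the threshold.
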